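\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}

\title{Exact Worst-Case Rates of Inertial Primal-Dual Dynamical Methods for Bilinear Saddle Point Problems:\\ A Converse Lyapunov Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
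We study the inertial primal-dual dynamical system for Lagrangians $f(x)+\ip{\lambda}{Ax}-h(\lambda)$ with differentiable convex $f,h$, an arbitrary smooth damping and an arbitrary smooth positive extrapolation coefficient. We prove that the energy method is complete for estimates that do not depend on Lipschitz constants or on $\|A\|$. On every finite interval, the worst case of the gap, the squared distance, the squared velocity and their weighted integrals equals, with the exact constant, the best bound given by an energy with two scalar weights. The reason is that every smooth curve satisfying one scalar inequality is the projection of a true trajectory with eight additional, arbitrarily small coordinates. We deduce the unique minimax optimal coefficients, the optimal exponent $\sqrt{2\mu}$ when $f,h$ are $\mu$-strongly convex, and the optimal weight for external perturbations. We also show that, with extrapolation $t/2$, increasing the damping above $3/t$ can make the worst-case gap diverge. The lower bounds use a nonlinear $h$. For the subclass of augmented Lagrangians, where $h$ is linear, we claim only the upper bounds.
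\end{abstract}

\section{Introduction}

\subsection{Problem statement}
All spaces in this paper are Euclidean, and a curve or a coefficient is called smooth if it is of class $C^\infty$. Consider the separable convex optimization problem
\begin{equation}\label{eq:sep}
\min\ f(x)+g(y)\qquad\text{s.t.}\quad Ax+By=b.
\end{equation}
Primal-dual methods for \eqref{eq:sep} look for a saddle point of a function of the form
\begin{equation}\label{eq:L}
\cL(x,\lambda)=f(x)+\ip{\lambda}{Ax}-h(\lambda),\qquad (x,\lambda)\in\R^n\times\R^m,
\end{equation}
where $f$ and $h$ are convex and continuously differentiable. This form arises in two ways. The \emph{augmented} Lagrangian of \eqref{eq:sep} has it, with $(x,y)$ as the primal variable and $h(\lambda)=\ip{b}{\lambda}$. If $g$ is strongly convex, so does the \emph{reduced} Lagrangian obtained by minimizing the ordinary Lagrangian over $y$, with $h(\lambda)=\ip{b}{\lambda}+g^*(-B^T\lambda)$.

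We consider the inertial primal-dual dynamical system
\begin{equation}\label{eq:dyn}
\begin{cases}
\ddot x(t)+\gamma(t)\dot x(t)=-\nabla f(x(t))-A^T\big(\lambda(t)+\delta(t)\dot\lambda(t)\big),\\
\ddot\lambda(t)+\gamma(t)\dot\lambda(t)=-\nabla h(\lambda(t))+A\big(x(t)+\delta(t)\dot x(t)\big).
\end{cases}
\end{equation}
The damping $\gamma:[t_0,+\infty)\to\R$ and the extrapolation coefficient $\delta:[t_0,+\infty)\to(0,+\infty)$ are smooth, and nothing else is assumed about them. For the augmented Lagrangian, \eqref{eq:dyn} is the system of He, Hu and Fang \cite{HHF}.

Fix $\mu\ge0$. A \emph{problem} is a function \eqref{eq:L}, in any dimension, such that $f-\frac\mu2\|\cdot\|^2$ and $h-\frac\mu2\|\cdot\|^2$ are convex, together with a saddle point $(x^*,\lambda^*)$. A \emph{trajectory} is a $C^2$ solution of \eqref{eq:dyn}. Along a trajectory we put
\begin{equation}\label{eq:zvG}
z=(x-x^*,\lambda-\lambda^*),\qquad v=z+\delta\dot z,\qquad
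G=\cL(x,\lambda^*)-\cL(x^*,\lambda)-\frac\mu2\|z\|^2 .
\end{equation}
The main case is $\mu=0$, where $G$ is the primal-dual gap. For $\Delta,R>0$ and $T>t_0$, the worst case over all problems and trajectories is
\begin{equation}\label{eq:W}
W(T)=\sup\big\{G(T):\ G(t_0)\le\Delta,\ \|z(t_0)\|\le R,\ \|v(t_0)\|\le R\big\}.
\end{equation}

Rates for \eqref{eq:dyn} are usually proved by choosing weights $\theta,\eta$ so that the energy
\begin{equation}\label{eq:energy}
\cE_{\theta,\eta}(t)=\theta(t)\Big(\delta(t)^2G(t)+\frac12\|v(t)\|^2\Big)+\frac{\eta(t)}2\|z(t)\|^2
\end{equation}
is nonincreasing. This argument uses convexity only between the current point and the saddle point. It discards the convexity inequalities between any two points of the trajectory. One might therefore expect its conditions on $\gamma,\delta$ to be too restrictive and its rates to be too slow. We prove that nothing is lost: for all smooth $\gamma$ and $\delta>0$, the best bound obtainable from \eqref{eq:energy} is exactly $W(T)$.

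Two restrictions apply throughout. First, the worst case is taken over all $A$ and all Lipschitz constants, as in the usual energy estimates, and the nearly extremal problems depend on $T$. We give no asymptotic lower bound along one fixed trajectory. Second, these problems are reduced Lagrangians of \eqref{eq:sep}. Our upper bounds hold for the augmented Lagrangian as well, but we do not claim that they are attained in that subclass.

\subsection{Historical presentation}
For $A=0$, the first equation of \eqref{eq:dyn} is the inertial gradient system $\ddot x+\gamma(t)\dot x+\nabla f(x)=0$. Su, Boyd and Cand\`es \cite{SBC} related $\gamma(t)=3/t$ to Nesterov's method and proved the rate $\mathcal O(t^{-2})$. For $\gamma(t)=\alpha/t$ with $\alpha\le3$, the rate $\mathcal O(t^{-2\alpha/3})$ and its sharpness were studied in \cite{AAD,ACR}. General dampings were treated in \cite{AC,ACCR} under differential or integral conditions on $\gamma$.

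Zeng, Lei and Chen \cite{ZLC} introduced a primal-dual system with damping $\alpha/t$ for linear equality constraints. He, Hu and Fang \cite{HHF} considered \eqref{eq:sep} with general coefficients, and \eqref{eq:energy} is their energy in a different normalization. They obtained rates for nonincreasing dampings with $\ddot\gamma\ge2\beta^2\gamma^3$ and for $\gamma(t)=\alpha/t^r$, also under perturbations. Time scaling was added in \cite{ACFR,HHF2}. Bo\c t and Nguyen \cite{BN} improved the feasibility rate and proved convergence of the trajectories.

For a general convex $h$, the system \eqref{eq:dyn} was studied in \cite{DFV,HHF3}. Recently He and Fang \cite{HF} proved convergence of its trajectories for $\gamma(t)=\alpha/t$, $\delta(t)=t/k$, $2\le k\le\alpha-1$, and an $o(t^{-2})$ gap along each trajectory when both inequalities are strict. Under strong convexity, rates $\mathcal O(e^{-\sqrt\mu\,t})$ are given in \cite{ZXH} and the references there. These works provide sufficient conditions and upper bounds.

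Exact worst cases of discrete algorithms are computed by performance estimation \cite{DT,THG}, which in general needs the convexity inequalities between all pairs of iterates. A continuous-time version based on kernels in two time variables is due to Kim and Yang \cite{KY}. Matrix inequalities for quadratic Lyapunov functions were developed in \cite{FRMP,MTB,UBTG}. Those of \cite{MTB,UBTG} are tight in the sense that they decide whether a Lyapunov function exists in a prescribed family. This does not by itself show that the family yields the true worst case. Our duality step is in the spirit of the lossless S-procedure \cite{MT}, and we use the convex interpolation theorem of \cite{AM,THG}. The new ingredient is Theorem~\ref{th:real}, which realizes any smooth solution of the energy inequality by time-independent convex functions.

\subsection{Organization}
Section~\ref{sec:gen} contains the realization theorem (Theorem~\ref{th:real}) and the converse Lyapunov theorem (Theorem~\ref{th:main}) for general smooth coefficients. In Section~\ref{sec:special} we find the unique coefficients that minimize $W(T)$, compute the order of $W(T)$ for power coefficients, and give oscillating dampings for which acceleration fails. Section~\ref{sec:pert} determines the optimal weight for external perturbations. Two auxiliary results are collected in the appendix.

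\section{Exact worst-case bounds for (\ref{eq:dyn}) with general $\gamma(t)$ and $\delta(t)$}\label{sec:gen}

Fix $T>t_0$. For a scalar or vector function $u$ on $[t_0,T]$, write
\[
\widehat u=u+\delta\dot u,\qquad \cF u=-(\ddot u+\gamma\dot u+\mu u).
\]
The function
\[
q(t)=\exp\int_{t_0}^t\frac{ds}{\delta(s)}
\]
satisfies $\delta\dot q=q$, so that $\widehat{q^j}=(j+1)q^j$.

Let $z$ be any $C^2$ curve and $G$ any $C^1$ function, not necessarily coming from a trajectory. We associate with them $v=\widehat z$, the \emph{dissipation}
\begin{equation}\label{eq:D}
D=\ip{\cF z}{v}-\widehat G,
\end{equation}
and the \emph{state}
\[
\sigma=(\sigma_0,\sigma_1,\sigma_2,\sigma_3)=\big(\delta^2G,\ \|v\|^2,\ \ip vz,\ \|z\|^2\big).
\]
If $G\ge0$, the state lies in the closed convex cone
\[
\cC=\{\sigma\in\R^4:\ \sigma_0,\sigma_1,\sigma_3\ge0,\ \sigma_2^2\le\sigma_1\sigma_3\}.
\]
Put
\[
\kappa_0=\frac{2\dot\delta-1}{\delta},\qquad \kappa_1=\gamma-\frac{1+\dot\delta}{\delta},\qquad \kappa_2=\kappa_1-\mu\delta,
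\]
and define four linear functionals on $\R^4$:
\[
\begin{aligned}
U(\sigma)&=\sigma_0+\tfrac12\sigma_1, &\qquad \cU_t(\sigma)&=\kappa_0(t)\sigma_0-\kappa_1(t)\sigma_1+\kappa_2(t)\sigma_2,\\
H(\sigma)&=\tfrac12\sigma_3, & \cH_t(\sigma)&=(\sigma_2-\sigma_3)/\delta(t).
\end{aligned}
\]
Then $\cE_{\theta,\eta}=\theta U(\sigma)+\eta H(\sigma)$. Differentiating $v$ and using $\delta\dot z=v-z$, we find
\[
\dot v=-\kappa_1v+\kappa_2z-\delta\cF z,\qquad \frac d{dt}(\delta^2G)=\kappa_0\delta^2G+\delta\widehat G .
\]
Hence every pair $(z,G)$ satisfies
\begin{equation}\label{eq:id}
\frac d{dt}U(\sigma)=\cU_t(\sigma)-\delta D,\qquad \frac d{dt}H(\sigma)=\cH_t(\sigma).
\end{equation}
The energy method rests on the following standard fact.

\begin{proposition}\label{pr:D}
Along every trajectory of \eqref{eq:dyn} we have $G\ge0$ and $D\ge0$.
\end{proposition}

\begin{proof}
By \eqref{eq:zvG}, $G(t)=\Phi(z(t))$ for a convex function $\Phi$ with $\Phi(0)=0$ and $\nabla\Phi(0)=0$. Thus $G\ge0$. The system \eqref{eq:dyn} reads $\cF z=\nabla\Phi(z)+Jv$, where $J(v_1,v_2)=(A^Tv_2,-Av_1)$ is skew-symmetric. Therefore $\ip{\cF z}{v}=\ip{\nabla\Phi(z)}{z}+\delta\dot G$, and $D=\ip{\nabla\Phi(z)}z-\Phi(z)\ge0$.
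\end{proof}

We now prove the converse. Up to arbitrarily small errors, the conditions $G\ge 0$ and $D\ge0$ are the only restrictions on a trajectory.

\begin{theorem}\label{th:real}
Let $n,m\ge0$, and let $z=(x,\lambda):[t_0,T]\to\R^n\times\R^m$ and $G:[t_0,T]\to[0,+\infty)$ be smooth, with $D\ge0$. For every $\nu>0$ there exist a problem on $\R^{n+4}\times\R^{m+4}$ and a trajectory $(X,\Lambda)$ of \eqref{eq:dyn} with the following properties on $[t_0,T]$:
\begin{itemize}
\item[(a)] $f$ and $h$ are strongly convex with globally Lipschitz gradients, and the origin is the unique saddle point.
\item[(b)] The first $n$ coordinates of $X$ equal $x$, and the first $m$ coordinates of $\Lambda$ equal $\lambda$. The other eight coordinates and their derivatives are bounded by $\nu$.
\item[(c)] The function $G$ of this trajectory, defined by \eqref{eq:zvG}, differs from the given $G$ by at most $\nu$.
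\end{itemize}
\end{theorem}

\begin{proof}
Adding a small positive multiple of $q^{-2}$ to $G$ adds the same function to $D$. So we may assume $G>0$ and $D>0$. These inequalities persist if $\mu$ is slightly increased, which changes \eqref{eq:zvG} by an arbitrarily small amount. So we may also assume $\mu>0$. Write $F=(F_1,F_2)=\cF z$.

\emph{Step 1. Two auxiliary curves.} Define curves in $\R^4$ by
\[
w=(q^{-1},\,1,\,q,\,q^2),\qquad u=(-q^2,\,3q,\,-3,\,q^{-1}).
\]
Then $\widehat w=(0,1,2q,3q^2)$ and $\widehat u=(-3q^2,6q,-3,0)$. For all $s,t\in[t_0,T]$ it follows that
\begin{equation}\label{eq:key}
\ip{\widehat w(s)}{u(t)}=-\ip{\widehat u(s)}{w(t)}=N_0(s,t):=\frac{3\,(q(s)-q(t))^2}{q(t)} .
\end{equation}
Since $\dot q>0$, there is $c_0>0$ with $N_0(s,t)\ge c_0(t-s)^2$. These curves will add a large multiple of $N_0$ to the Bregman distances of both $f$ and $h$. Because $N_0$ vanishes to second order on the diagonal, this will affect neither $G$ nor $D$.

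\emph{Step 2. Sharing $G$ and $D$ between $f$ and $h$.} We construct a smooth curve $\xi$ in $\R^4$ such that
\begin{equation}\label{eq:xi}
\begin{aligned}
\ip{\widehat w}{\xi}&=\chi_1:=\ip{F_1}{x}-\tfrac12(G+D),\\
\ip{w}{\widehat\xi\,}&=\chi_2:=\tfrac12(G+D)-\ip{F_2}{\lambda},\\
\ip{\widehat w}{\widehat\xi\,}&=\chi_3:=\tfrac12\big(\ip{F_1}{\widehat x}-\ip{F_2}{\widehat\lambda}\big).
\end{aligned}
\end{equation}
Let $\Theta=\delta\frac d{dt}$. Take a solution $j_0$ of $\Theta j_0+2j_0=\chi_1+\chi_2$, and put $j_1=\chi_1-j_0$ and $j_2=\widehat{\chi_1}-j_1-\chi_3$. Since $\Theta q^j=jq^j$, the vectors $w,\Theta w,\Theta^2w$ are linearly independent at each time, by the Vandermonde determinant. Let $\xi$ be the unique vector in their span with $\ip{\Theta^iw}{\xi}=j_i$ for $i=0,1,2$. It depends smoothly on $t$. The product rule gives
\[
\ip{\widehat w}{\xi}=j_0+j_1=\chi_1,\qquad
\ip{w}{\widehat\xi\,}=\widehat{j_0}-j_1=\chi_2,\qquad
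\ip{\widehat w}{\widehat\xi\,}=\widehat{\chi_1}-j_1-j_2=\chi_3,
\]
which is \eqref{eq:xi}. Now define
\[
b_1(s,t)=\ip{F_1(s)}{x(t)}-\ip{\widehat w(s)}{\xi(t)},\qquad
b_2(s,t)=\ip{F_2(s)}{\lambda(t)}+\ip{\widehat\xi(s)}{w(t)},
\]
and let $\partial_2$ denote the derivative in the second argument. By \eqref{eq:xi} and \eqref{eq:D}, on the diagonal we have $b_i=\frac12(G+D)$ and $b_i+\delta\,\partial_2b_i=\frac12\ip Fv=\frac12(\widehat G+D)$. Hence
\begin{equation}\label{eq:diag}
b_i(t,t)=\tfrac12\big(G(t)+D(t)\big),\qquad \partial_2b_i(t,t)=\tfrac12\dot G(t),\qquad i=1,2.
\end{equation}

\emph{Step 3. The trajectory and the data to be interpolated.} Let $K>0$ and $\rho>0$ be constants, to be chosen in this order. Put $\tilde u=Ku+\xi$ and
\[
X=(x,\rho\tilde u),\qquad \Lambda=(\lambda,\rho w),\qquad A=\begin{pmatrix}0&0\\0&\rho^{-2}I_4\end{pmatrix}.
\]
We look for $f=f_0+\frac\mu2\|\cdot\|^2$ and $h=h_0+\frac\mu2\|\cdot\|^2$ with $f_0,h_0$ convex. The pair $(X,\Lambda)$ solves \eqref{eq:dyn} if and only if $\nabla f_0(X)=P_1$ and $\nabla h_0(\Lambda)=P_2$, where
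\[
P_1=\big(F_1,\ \rho\,\cF\tilde u-\rho^{-1}\widehat w\big),\qquad
P_2=\big(F_2,\ \rho\,\cF w+\rho^{-1}(K\widehat u+\widehat\xi\,)\big).
\]
Let $B_1(s,t)=\ip{P_1(s)}{X(t)}$ and $B_2(s,t)=\ip{P_2(s)}{\Lambda(t)}$. By \eqref{eq:key},
\begin{equation}\label{eq:B}
B_i=b_i-KN_0+\rho^2\tilde b_i,\qquad i=1,2,
\end{equation}
where $\tilde b_1(s,t)=\ip{\cF\tilde u(s)}{\tilde u(t)}$ and $\tilde b_2(s,t)=\ip{\cF w(s)}{w(t)}$ do not depend on $\rho$. As the values of $f_0$ along $X$ and of $h_0$ along $\Lambda$ we prescribe
\[
\varphi_i(t)=\tfrac12G(t)+\rho^2\int_{t_0}^t\partial_2\tilde b_i(\tau,\tau)\,d\tau,\qquad i=1,2 .
\]

\emph{Step 4. Convex interpolation.} The Bregman distances of these data are
\[
N_i(s,t):=\varphi_i(t)-\varphi_i(s)-B_i(s,t)+B_i(s,s)=KN_0(s,t)+n_i(s,t)+\rho^2\tilde n_i(s,t),
\]
where
\begin{align*}
n_i(s,t)&=\tfrac12\big(G(t)-G(s)\big)-b_i(s,t)+b_i(s,s),\\
\tilde n_i(s,t)&=\int_s^t\partial_2\tilde b_i(\tau,\tau)\,d\tau-\tilde b_i(s,t)+\tilde b_i(s,s).
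\end{align*}
Both functions are smooth and vanish at $t=s$ together with their $t$-derivatives; for $n_i$ this follows from \eqref{eq:diag}. Thus $|n_i|\le C(t-s)^2$ with $C$ independent of $K$ and $\rho$, and $|\tilde n_i|\le C_K(t-s)^2$ with $C_K$ independent of $\rho$. Fix $K$ with $Kc_0\ge C+2$. For all small $\rho$, \eqref{eq:diag} and \eqref{eq:B} give, uniformly in $s,t$,
\[
N_i(s,t)\ge(t-s)^2,\qquad \varphi_i(t)=\tfrac12G(t)+\mathcal O(\rho^2)>0,\qquad B_i(t,t)-\varphi_i(t)=\tfrac12D(t)+\mathcal O(\rho^2)>0 .
\]
For fixed $\rho$, the curves $P_i$ are bounded and Lipschitz in $t$. So there is $M>0$ such that, for all $s,t$,
\[
N_i(s,t)\ge\frac{\|P_i(t)-P_i(s)\|^2}{2M},\qquad
\min\big\{\varphi_i(t),\,B_i(t,t)-\varphi_i(t)\big\}\ge\frac{\|P_i(t)\|^2}{2M}.
\]
For $i=1$, these are the hypotheses of Lemma~\ref{le:interp} for the triples $(X(t),P_1(t),\varphi_1(t))$, $t\in[t_0,T]$, together with $(0,0,0)$. For $i=2$, they are its hypotheses for the triples $(\Lambda(t),P_2(t),\varphi_2(t))$ together with $(0,0,0)$. The lemma provides $f_0$ and $h_0$. Their values and gradients vanish at the origin, which gives (a). The pair $(X,\Lambda)$ is a trajectory, and its function \eqref{eq:zvG} is $\varphi_1+\varphi_2=G+\mathcal O(\rho^2)$. Properties (b) and (c) hold once $\rho$ is small enough.
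\end{proof}

\begin{remark}
By (a), the conjugate $g=h^*$ is also strongly convex with a Lipschitz gradient. The problem constructed above is therefore the reduced Lagrangian of \eqref{eq:sep} with $B=-I$, $b=0$ and differentiable strongly convex $f,g$.
\end{remark}

Theorem~\ref{th:real} lets us replace the class of all problems by one control system. A \emph{control} is a Borel function $c$, defined at every point of $[t_0,T]$, with values in the closed unit disc of $\R^2$. Consider the linear system for $(Y,z)\in\R\times\R^2$
\begin{equation}\label{eq:ctrl}
\dot Y=\Big(\frac{\kappa_0}2(1-\|c\|^2)-\kappa_1\|c\|^2\Big)Y+\kappa_2\ip cz,\qquad \delta\dot z=Yc-z .
\end{equation}
The state of an absolutely continuous solution is defined as
\begin{equation}\label{eq:cstate}
\sigma=\Big(\tfrac12Y^2(1-\|c\|^2),\ Y^2\|c\|^2,\ Y\ip cz,\ \|z\|^2\Big)\in\cC .
\end{equation}
Then $U(\sigma)=\frac12Y^2$, and almost everywhere
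\begin{equation}\label{eq:relax}
\frac d{dt}U(\sigma)=\cU_t(\sigma),\qquad\frac d{dt}H(\sigma)=\cH_t(\sigma).
\end{equation}

\begin{lemma}\label{le:approx}
The state of any solution of \eqref{eq:ctrl} is the limit, in $L^1(t_0,T)$ and at the two points $t_0$ and $T$, of states of trajectories of \eqref{eq:dyn}. The corresponding problems can be taken on $\R^6\times\R^4$ and with property (a) of Theorem~\ref{th:real}.
\end{lemma}

\begin{proof}
Choose smooth controls $c_j\to c$ in $L^1$ that agree with $c$ at $t_0$ and $T$. By Gronwall's lemma, the solutions $(Y_j,z_j)$ with the same initial value converge uniformly to $(Y,z)$. So their states converge in the required sense. Put $G_j=Y_j^2(1-\|c_j\|^2)/(2\delta^2)\ge0$. Since $\widehat{z_j}=Y_jc_j$, the state of the pair $(z_j,G_j)$ is given by \eqref{eq:cstate}. Comparing \eqref{eq:id} with \eqref{eq:relax} shows that its dissipation is zero. Apply Theorem~\ref{th:real} with $n=2$, $m=0$ and $\nu=1/j$.
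\end{proof}

We can now treat general estimates. Let $\cK\subset\cC$ be a compact convex set with nonempty interior in $\R^4$; it describes the admissible initial states. Let $\psi$ and $\ell_t$, $t\in[t_0,T]$, be linear functionals on $\R^4$ that are nonnegative on $\cC$, with $\ell_t$ continuous in $t$. The quantity to be estimated is
\[
\cJ(\sigma)=\psi(\sigma(T))+\int_{t_0}^T\ell_t(\sigma(t))\,dt .
\]
This covers $G$, $\|z\|^2$ and $\|\dot z\|^2=(\sigma_1-2\sigma_2+\sigma_3)/\delta^2$ at time $T$, their weighted integrals, and nonnegative combinations of these. We call a pair $\theta,\eta\in C^1([t_0,T])$ a \emph{certificate} if
\begin{align}
\dot\theta(t)U+\dot\eta(t)H+\theta(t)\,\cU_t+\eta(t)\cH_t+\ell_t&\le0\quad\text{on }\cC,\quad\forall t\in[t_0,T],\label{eq:C1}\\
\psi-\theta(T)U-\eta(T)H&\le0\quad\text{on }\cC.\label{eq:C2}
\end{align}
Each condition consists of one scalar inequality and one $2\times2$ matrix inequality.

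\begin{theorem}\label{th:main}
Let $\gamma$ and $\delta>0$ be smooth on $[t_0,T]$, let $\mu\ge0$, and let $\cK,\psi,\ell_t$ be as above. The following three numbers are finite and equal:
\begin{itemize}
\item[(a)] the supremum of $\cJ(\sigma)$ over all problems and all trajectories of \eqref{eq:dyn} with $\sigma(t_0)\in\cK$;
\item[(b)] the supremum of $\cJ(\sigma)$ over all controls and all solutions of \eqref{eq:ctrl} with $\sigma(t_0)\in\cK$;
\item[(c)] the infimum of $\max_{\cK}\big(\theta(t_0)U+\eta(t_0)H\big)$ over all certificates.
\end{itemize}
The supremum in (a) does not change if it is restricted to problems on $\R^6\times\R^4$ in which $f,h$ are strongly convex with Lipschitz gradients.
\end{theorem}

\begin{proof}
Denote the infimum in (c) by $V$.

\emph{Step 1. Upper bounds.} Evaluate \eqref{eq:C1} and \eqref{eq:C2} at $(1,0,0,0)$ and $(0,0,0,1)$. This gives $\dot\theta\le-\kappa_0\theta$, $\dot\eta\le2\eta/\delta$ and $\theta(T),\eta(T)\ge0$. Hence every certificate satisfies
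\begin{equation}\label{eq:pos}
\theta\ge0\quad\text{and}\quad\eta\ge0\quad\text{on }[t_0,T].
\end{equation}
By \eqref{eq:id}, Proposition~\ref{pr:D} and \eqref{eq:C1}, we have $\dot\cE_{\theta,\eta}+\ell_t(\sigma)\le0$ along every trajectory. Integrating and using \eqref{eq:C2}, we obtain $\cJ(\sigma)\le\cE_{\theta,\eta}(t_0)$. By \eqref{eq:relax}, the same holds for solutions of \eqref{eq:ctrl}. Thus the suprema in (a) and (b) are at most $V$.

\emph{Step 2. Duality.} Call a bounded Borel function $\sigma:[t_0,T]\to\cC$ a \emph{relaxed trajectory} if $U(\sigma)$ and $H(\sigma)$ are absolutely continuous and satisfy \eqref{eq:relax} almost everywhere. We show that some relaxed trajectory has $\sigma(t_0)\in\cK$ and $\cJ(\sigma)=V$.

The set $\cC_1=\{\sigma\in\cC:U(\sigma)+H(\sigma)=1\}$ is compact and generates $\cC$. The number $V$ is the infimum of $\rho$ over all $(\theta,\eta,\rho)\in C^1\times C^1\times\R$ subject to three affine constraints: \eqref{eq:C1} on $[t_0,T]\times\cC_1$, \eqref{eq:C2} on $\cC_1$, and $\theta(t_0)U+\eta(t_0)H-\rho\le0$ on $\cK$. All three hold strictly for $\theta=\eta=Ne^{N(T-t)}$ if first $N$ and then $\rho$ are taken large. Also $V\ge0$ by \eqref{eq:pos}. So $V$ is finite.

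Lemma~\ref{le:dual} gives nonnegative finite measures $\pi,\pi_1,\pi_0$ on these three compact sets such that the Lagrange function is identically equal to $V$. Its coefficient of $\rho$ vanishes, so $\pi_0$ is a probability measure. Define
\[
\sigma^0=\int\sigma\,d\pi_0\in\cK,\qquad \sigma^1=\int\sigma\,d\pi_1\in\cC,\qquad \Sigma(E)=\int_{E\times\cC_1}\sigma\,d\pi\in\cC
\]
for Borel sets $E\subset[t_0,T]$. The constant term of the Lagrange function gives
\begin{equation}\label{eq:val}
V=\psi(\sigma^1)+\int\ell_t(d\Sigma).
\end{equation}
Its linear part in $\theta$ gives, for all $\theta\in C^1$,
\[
\theta(t_0)U(\sigma^0)-\theta(T)U(\sigma^1)+\int\dot\theta\,U(d\Sigma)+\int\theta\,\cU_t(d\Sigma)=0 .
\]
The linear part in $\eta$ gives the same identity for $H$ and $\cH_t$.

Extend $\Sigma$ by zero to $\R$. The last identity says that the distributional derivative of the measure $U(\Sigma)$ on $\R$ is the finite measure $\cU_t(d\Sigma)$, plus a mass $U(\sigma^0)$ at $t_0$, minus a mass $U(\sigma^1)$ at $T$. Hence $U(\Sigma)$ has a bounded density with respect to Lebesgue measure, and so does $H(\Sigma)$. Since $|\sigma_i|\le2(U+H)(\sigma)$ on $\cC$, we conclude that $d\Sigma=\sigma(t)\,dt$ with $\sigma$ bounded and $\cC$-valued. In particular, $\Sigma$ has no atoms. It follows that $U(\sigma(t))$ agrees almost everywhere with the Lipschitz function
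\[
\bar U(t)=U(\sigma^0)+\int_{t_0}^t\cU_s(\sigma(s))\,ds,
\]
and that $\bar U(T)=U(\sigma^1)$. The same holds for $H$, with a function $\bar H$. Redefine $\sigma(t)=(\bar U(t),0,0,2\bar H(t))$ on the exceptional null set, and then set $\sigma(t_0)=\sigma^0$ and $\sigma(T)=\sigma^1$. This is a relaxed trajectory, and $\cJ(\sigma)=V$ by \eqref{eq:val}.

\emph{Step 3. From relaxed trajectories to controls.} Let $\sigma^\circ$ be an interior point of $\cK$. Solve $\dot U^\circ=\kappa_0U^\circ$ and $\dot H^\circ=-2H^\circ/\delta$ with the positive initial values $U(\sigma^\circ)$ and $H(\sigma^\circ)$. The function equal to $\sigma^\circ$ at $t_0$ and to $(U^\circ,0,0,2H^\circ)$ on $(t_0,T]$ is a relaxed trajectory. Take its convex combination with the one from Step 2, giving it a small positive weight. We obtain a relaxed trajectory $\sigma$ such that $\sigma(t_0)\in\operatorname{int}\cK$, the functions $U(\sigma)$ and $H(\sigma)$ are positive on $[t_0,T]$, and $\cJ(\sigma)$ is as close to $V$ as we wish.

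Identify $\R^2$ with $\mathbb C$ and define the bounded Borel function
\[
\zeta=\frac{\sigma_2+i\sqrt{\sigma_1\sigma_3-\sigma_2^2}}{\sigma_3}.
\]
Let $z$ solve $\delta\dot z=(\zeta-1)z$ with $z(t_0)=\sqrt{\sigma_3(t_0)}$. Both $|z|^2$ and $\sigma_3$ solve $\delta\dot y=2(\operatorname{Re}\zeta-1)y$ with the same initial value, so they coincide. Consequently $|\zeta z|^2=\sigma_1$ and $\ip{\zeta z}{z}=\sigma_2$. Put $Y=\sqrt{2U(\sigma)}$ and $c=\zeta z/Y$. Then $\|c\|\le1$, and \eqref{eq:cstate} holds at every $t$. The first equation in \eqref{eq:relax}, divided by $Y$, is the first equation in \eqref{eq:ctrl}. So $\sigma$ is the state of a solution of \eqref{eq:ctrl}, and the supremum in (b) equals $V$.

Finally, Lemma~\ref{le:approx} gives trajectories of \eqref{eq:dyn} on $\R^6\times\R^4$ whose values of $\cJ$ tend to $\cJ(\sigma)$. Their initial states eventually lie in $\cK$, because $\sigma(t_0)\in\operatorname{int}\cK$. So the supremum in (a) equals $V$ as well.
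\end{proof}

For the gap it is convenient to use the weights $a=\theta\delta^2$ and $d=\theta+\eta$. In these terms
\[
\cE_{\theta,\eta}=a\Big(G+\frac12\|\dot z\|^2\Big)+\frac a\delta\ip{z}{\dot z}+\frac d2\|z\|^2 .
\]
Substitute $v=z+\delta\dot z$ in \eqref{eq:C1} with $\ell_t=0$. Its left-hand side becomes $(\dot a-a/\delta)G$ plus one half of the quadratic form in $(\dot z,z)$ with the symmetric matrix
\[
\mathcal M(a,d)=\begin{pmatrix}\dot a+2a/\delta-2\gamma a&\ d+\frac{d}{dt}(a/\delta)-\gamma a/\delta-\mu a\\[3pt]
\ast&\dot d-2\mu a/\delta\end{pmatrix}.
\]
For $s\in[t_0,T)$, let $\mathcal A(s,T)$ be the set of pairs $a,d\in C^1([s,T])$ such that $a(T)\ge1$ and
\begin{equation}\label{eq:LMI}
\dot a\le a/\delta,\qquad d\ge a/\delta^2,\qquad \mathcal M(a,d)\preceq0\qquad\text{on }[s,T].
\end{equation}
Such $a$ and $d$ are positive, because $a/q$ is nonincreasing.

\begin{corollary}\label{co:W}
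For all smooth $\gamma$ and $\delta>0$ and all $\mu\ge0$,
\[
W(T)=\inf_{(a,d)\in\mathcal A(t_0,T)}\Big(a(t_0)\Delta+\frac{d(t_0)}2R^2\Big)=\sup\frac{Y(T)^2}{2\delta(T)^2}.
\]
The supremum is over all controls and solutions of \eqref{eq:ctrl} with $Y(t_0)^2\le2\delta(t_0)^2\Delta+R^2$ and $\|z(t_0)\|\le R$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} with $\ell_t=0$, $\psi(\sigma)=\sigma_0/\delta(T)^2$ and
\[
\cK=\{\sigma\in\cC:\ \sigma_0\le\delta(t_0)^2\Delta,\ \sigma_1\le R^2,\ \sigma_3\le R^2\}.
\]
Condition \eqref{eq:C2} means that $a(T)\ge1$ and $\eta(T)\ge0$. By \eqref{eq:pos}, the certificates correspond exactly to the elements of $\mathcal A(t_0,T)$. In (b), the values $c(t_0)$ and $c(T)$ do not affect $(Y,z)$. We take $c(T)=0$. A value $c(t_0)$ with $\sigma(t_0)\in\cK$ exists exactly under the stated initial bounds.
\end{proof}

\begin{remark}
The proofs in \cite{HHF} take $a=e^{2\beta\int\gamma}$ or a power of $t$, and choose $d$ so that the off-diagonal entry of $\mathcal M$ vanishes. Corollary~\ref{co:W} shows that their energy becomes exact for the class \eqref{eq:L} once $a$ and this entry are left free.
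\end{remark}

\begin{remark}
Time scaling is included. Suppose that the right-hand sides of \eqref{eq:dyn} are multiplied by a smooth function $\beta(t)>0$. In the new time $\int_{t_0}^t\sqrt\beta$, the system is again \eqref{eq:dyn}, with damping $(\gamma+\dot\beta/(2\beta))/\sqrt\beta$ and extrapolation coefficient $\delta\sqrt\beta$.
\end{remark}

\section{Exact rates for special coefficients}\label{sec:special}

We first minimize $W(T)$ over all coefficients. Let $\omega=\sqrt{\mu/2}$ and
\[
\mathsf C(\tau)=\cosh(\omega\tau),\qquad \mathsf S(\tau)=\sinh(\omega\tau)/\omega,
\]
with $\mathsf S(\tau)=\tau$ when $\mu=0$.

\begin{theorem}\label{th:opt}
Let $\mu\ge0$, $\Delta,R>0$ and $\tau=T-t_0>0$. For all smooth $\gamma$ and $\delta>0$,
\[
W(T)\ge W_*:=\Big(\frac{\mathsf C(\tau)^2}{\Delta}+\frac{\mathsf S(\tau)^2}{2R^2}\Big)^{-1}.
\]
Equality holds if and only if, on $[t_0,T]$,
\begin{equation}\label{eq:opt}
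\gamma=\frac3{2\delta},\qquad\dot\delta=\frac12-\mu\delta^2,\qquad\delta(t_0)=\frac{\mathsf C(\tau)R^2}{\mathsf S(\tau)\Delta}.
\end{equation}
In particular, for $\mu=0$ the unique optimal coefficients are $\gamma(t)=3/(t-t_*)$ and $\delta(t)=(t-t_*)/2$, where $t_*=t_0-2R^2/(\tau\Delta)$.
\end{theorem}

\begin{proof}
Let $(a,d)\in\mathcal A(t_0,T)$, $y_1=\sqrt a$ and $y_2=\sqrt d$. By \eqref{eq:LMI}, we have $\dot a\le a/\delta$, $\dot d\le2\mu a/\delta$ and $y_1/\delta\le y_2$. Hence
\begin{equation}\label{eq:y}
\dot y_1=\tfrac12y_2-r_1,\qquad \dot y_2=\mu y_1-r_2,\qquad\text{with}\quad r_1\ge\tfrac12(y_2-y_1/\delta)\ge0,\quad r_2\ge0 .
\end{equation}
Variation of constants yields
\begin{equation}\label{eq:voc}
1\le y_1(T)=\mathsf C(\tau)y_1(t_0)+\tfrac12\mathsf S(\tau)y_2(t_0)-\int_{t_0}^T\Big(\mathsf C(T-s)r_1(s)+\tfrac12\mathsf S(T-s)r_2(s)\Big)ds .
\end{equation}
By the Cauchy--Schwarz inequality,
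\begin{equation}\label{eq:CS}
\Big(\mathsf C(\tau)y_1(t_0)+\tfrac12\mathsf S(\tau)y_2(t_0)\Big)^2\le\frac1{W_*}\Big(a(t_0)\Delta+\frac{d(t_0)}2R^2\Big).
\end{equation}
Corollary~\ref{co:W} now gives $W(T)\ge W_*$.

Let $(y_1^*,y_2^*)$ solve the differential equations in \eqref{eq:y} with $r_1=r_2=0$ and initial value $W_*\big(\mathsf C(\tau)/\Delta,\ \mathsf S(\tau)/R^2\big)$. Both components are positive. Put $a_*=(y_1^*)^2$ and $d_*=(y_2^*)^2$. Then
\[
a_*(T)=1,\qquad a_*(t_0)\Delta+\tfrac12d_*(t_0)R^2=W_* .
\]
The coefficients $\delta_*=y_1^*/y_2^*$ and $\gamma_*=3/(2\delta_*)$ are those in \eqref{eq:opt}. They satisfy $\dot a_*=a_*/\delta_*$, $d_*=a_*/\delta_*^2$ and $\dot d_*=2\mu a_*/\delta_*$. So the diagonal entries of $\mathcal M(a_*,d_*)$ vanish. The off-diagonal entry is $d_*(\frac12-\dot\delta_*-\mu\delta_*^2)=0$. Hence $W(T)=W_*$ for these coefficients.

Conversely, suppose that $W(T)=W_*$ for some $\gamma,\delta$. Take a minimizing sequence $(a_j,d_j)$ in Corollary~\ref{co:W}. Then the inequalities in \eqref{eq:voc} and \eqref{eq:CS} become equalities in the limit. So the initial values of $(y_1,y_2)$ tend to those of $(y_1^*,y_2^*)$, and $r_1,r_2\to0$ in $L^1(t_0,T')$ for every $T'<T$. It follows that $(a_j,d_j)\to(a_*,d_*)$ locally uniformly on $[t_0,T)$. The lower bound on $r_1$ in \eqref{eq:y} forces $y_2^*=y_1^*/\delta$, that is, $\delta=\delta_*$. The inequality $\mathcal M(a_j,d_j)\preceq0$ passes to the limit in the sense of distributions, so $\mathcal M(a_*,d_*)\preceq0$ for the damping $\gamma$. The lower right entry of this matrix is zero. Hence its off-diagonal entry, which equals $(\gamma_*-\gamma)a_*/\delta_*$, is zero too. Thus $\gamma=\gamma_*$.
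\end{proof}

\begin{corollary}\label{co:sc}
Let $\mu>0$. For all smooth $\gamma$ and $\delta>0$,
\[
W(T)\ge\Big(\frac1\Delta+\frac1{\mu R^2}\Big)^{-1}e^{-\sqrt{2\mu}\,(T-t_0)},
\]
and the same lower bound holds for the worst case of the full gap $\cL(x,\lambda^*)-\cL(x^*,\lambda)$. For $\gamma=3\sqrt{\mu/2}$ and $\delta=1/\sqrt{2\mu}$, the full gap is $\mathcal O(e^{-\sqrt{2\mu}\,t})$, uniformly under the initial bounds in \eqref{eq:W}.
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem~\ref{th:opt}, since $\mathsf C(\tau)\le e^{\omega\tau}$, $\mathsf S(\tau)\le e^{\omega\tau}/\omega$, and the full gap is at least $G$. For the constant coefficients, the weights $a=e^{t/\delta}$ and $d=a/\delta^2$ satisfy \eqref{eq:LMI}. So $G$ and $\|v\|^2$ are $\mathcal O(e^{-t/\delta})$. Solving $\delta\dot z=v-z$ gives $\|z\|^2=\mathcal O(e^{-t/\delta})$ as well.
\end{proof}

\begin{remark}
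The relation $\delta=3/(2\gamma)$ appears in \cite{HHF} as the endpoint of a range of admissible parameters. Theorem~\ref{th:opt} shows that optimality forces it. For unconstrained minimization, the upper bound $e^{-\sqrt{2\mu}\,t}$ with damping $3\sqrt{\mu/2}$ is known \cite{ADR}, and flows with related hyperbolic coefficients are analyzed in \cite{KY}. The contribution here is the matching lower bound over all coefficients of \eqref{eq:dyn}, and the uniqueness.
\end{remark}

In the rest of this section $\mu=0$ and $t_0>0$, and $\Delta,R$ are fixed. The following explicit bound shows that the pointwise conditions of the energy method cannot be replaced by conditions on averages.

\begin{corollary}\label{co:low}
Let $\gamma$ and $\delta>0$ be smooth, and put $\Pi(s,T)=\exp\int_s^T\min\{1/\delta,\ 2\gamma-2/\delta\}\,dt$. Then
\[
W(T)\ge\frac{\Delta}{\Pi(t_0,T)}+\max_{s\in[t_0,T]}\frac{R^2}{2\delta(s)^2\,\Pi(s,T)} .
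\]
\end{corollary}

\begin{proof}
Let $(a,d)\in\mathcal A(t_0,T)$. By \eqref{eq:LMI}, $\dot a/a\le\min\{1/\delta,2\gamma-2/\delta\}$ and $\dot d\le0$. Hence $1\le a(s)\Pi(s,T)$ and $a(s)\le\delta(s)^2d(t_0)$ for every $s$. Apply Corollary~\ref{co:W}.
\end{proof}

\textbf{Case $\gamma(t)=\alpha/t^r$.} We write $W(T)\asymp T^{-p}$ if $T^pW(T)$ lies between two positive constants for all large $T$.

\begin{corollary}\label{co:pow}
Let $\gamma(t)=\alpha/t^r$ with $\alpha>0$, and let $\delta(t)=t/k$ with $k>0$. Then $W(T)\asymp T^{-p}$, where
\begin{itemize}
\item[(a)] $p=\min\{2,\ k,\ 2\alpha-2k\}$ if $r=1$;
\item[(b)] $p=\min\{1+r,\ k\}$ if $-1<r<1$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) The lower bound follows from Corollary~\ref{co:low} with $s=T$. For the upper bound take $a=t^p$ and $d=k(\alpha+1-p)t^{p-2}$. Averaging $p\le2$ and $p\le2\alpha-2k$ gives $\alpha+1-p\ge k$, so $d\ge a/\delta^2$ and $\dot d\le0$. The off-diagonal entry of $\mathcal M$ is zero, and the upper left entry is $(p+2k-2\alpha)t^{p-1}\le0$. Also $\dot a\le a/\delta$, because $p\le k$. Thus $T^{-p}(a,d)\in\mathcal A(t_0,T)$.

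(b) Take $a=t^p$ and $d=k\alpha t^{p-1-r}+t^{p-2}$. For large $t$,
\[
\mathcal M_{11}\le-\alpha t^{p-r},\qquad \mathcal M_{22}\le-(2-p)t^{p-3},\qquad \mathcal M_{12}=(1+k(p-1))t^{p-2}.
\]
Since $r<1$, $p<2$ and $p\le k$, the inequalities \eqref{eq:LMI} hold on some interval $[t_1,+\infty)$. On $[t_0,t_1]$, \eqref{eq:id} and Gronwall's lemma bound $U(\sigma)+H(\sigma)$ uniformly over all problems. Hence $W(T)=\mathcal O(T^{-p})$.

Corollary~\ref{co:low} gives $W(T)\ge\Delta(t_0/T)^k$. For the other lower bound, let $\ddot y+\gamma\dot y=1$ with $y(t_0)=\dot y(t_0)=0$. Then $y$ is increasing. Comparing $\dot y$ with a large multiple of $t^r$ gives $y(T)\le N:=CT^{1+r}$ for a constant $C$. Take $A=0$, $h=0$, $\lambda\equiv\lambda^*=0$, and
\[
f(x)=\frac{x^2}{2N}\quad\text{if }|x|\le\frac R2,\qquad f(x)=\frac{R}{2N}\Big(|x|-\frac R4\Big)\quad\text{otherwise}.
\]
The function $x(t)=R-Ry(t)/(2N)\ge R/2$ solves \eqref{eq:dyn} on $[t_0,T]$. It satisfies the initial bounds when $T$ is large, and $G(T)\ge R^2/(8N)$.
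\end{proof}

\begin{remark}
The upper bounds apply to the augmented Lagrangian. For $0<r<1$ and $k>2r$, the rate in \cite{HHF} is $\mathcal O(t^{-2r})$, and exponents below $1+r$ are treated in \cite{HHF2}. The proof of (b) reaches the exponent $1+r$ by using the off-diagonal entry of $\mathcal M$.
\end{remark}

\textbf{Case of an oscillating damping.} Let $\delta(t)=t/2$. By Corollary~\ref{co:pow}, every damping $\alpha/t$ with a constant $\alpha\ge3$ gives $W(T)\asymp T^{-2}$. This fails when $\alpha$ varies in time.

\begin{corollary}\label{co:osc}
Let $t_0=1$ and $\delta(t)=t/2$. In each of the following statements, $c_0$ is a positive constant independent of $T$.
\begin{itemize}
\item[(a)] If $\gamma(t)=(3+\nu\sin t)/t$ with $\nu>0$, then $W(T)\ge c_0T^{-2+2\nu/\pi}$ for all $T>1$.
\item[(b)] For every $N>0$ there exist $\bar\alpha>3$ and a smooth damping with $3/t\le\gamma(t)\le\bar\alpha/t$ such that $W(T)\ge c_0T^N$ for all $T>1$.
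\end{itemize}
\end{corollary}

\begin{proof}
(a) The mean of $\min\{0,\sin t\}$ is $-1/\pi$. Hence $\ln\Pi(1,T)=(2-2\nu/\pi)\ln T+\mathcal O(1)$, and Corollary~\ref{co:low} applies.

(b) Let $\phi\ge0$ be smooth and $2$-periodic, with $\phi=0$ on $[0,1]$. Put $I=\int_1^2\phi$ and $\gamma(t)=(3+2\phi(2\ln t))/t$. Then $\kappa_0=0$ and $\kappa_1=\kappa_2=\phi/\delta$. Take $c$ and $z$ on the first coordinate axis. In the time $s=2\ln t$, the system \eqref{eq:ctrl} becomes
\[
\frac{dY}{ds}=\phi(s)\,c\,(z-cY),\qquad\frac{dz}{ds}=cY-z .
\]
Start from $Y=z=R$ at $s=0$. Use $c=1$ on $[2j,2j+1)$ and $c=z/(2Y)$ on $[2j+1,2j+2)$, for $j=0,1,\dots$. On intervals of the first kind, $Y$ is constant and $z$ approaches $Y$. On intervals of the second kind, $dz/ds=-z/2$ and $d(Y^2)/ds=\phi z^2/2$. So $Y$ is nondecreasing and $0<z\le Y$, and the control is admissible. Moreover $z\ge e^{-1/2}(1-e^{-1})Y(2j)$ on $[2j+1,2j+2]$. Therefore
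\[
Y(2j+2)^2\ge\Big(1+\frac{(1-e^{-1})^2}{2e}I\Big)Y(2j)^2\ge\Big(1+\frac I{14}\Big)Y(2j)^2 .
\]
Corollary~\ref{co:W} gives $W(T)\ge2R^2T^{-2}(1+I/14)^{\lfloor\ln T\rfloor}$. It remains to choose $I$ large.
\end{proof}

\section{The perturbed case}\label{sec:pert}

We return to $\mu\ge0$ and general smooth coefficients, and consider
\begin{equation}\label{eq:pert}
\begin{cases}
\ddot x(t)+\gamma(t)\dot x(t)=-\nabla f(x(t))-A^T\big(\lambda(t)+\delta(t)\dot\lambda(t)\big)+\epsilon_1(t),\\
\ddot\lambda(t)+\gamma(t)\dot\lambda(t)=-\nabla h(\lambda(t))+A\big(x(t)+\delta(t)\dot x(t)\big)+\epsilon_2(t),
\end{cases}
\end{equation}
where $\epsilon=(\epsilon_1,\epsilon_2)$ is continuous. Although the system is nonlinear, its worst-case responses obey a superposition bound. We keep the notation $W(T)$ for the unperturbed worst case and define
\[
\Gamma_T(s)=\inf_{(a,d)\in\mathcal A(s,T)}\sqrt{a(s)/2},\qquad t_0<s<T .
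\]

\begin{theorem}\label{th:pert}
Let $\gamma$ and $\delta>0$ be smooth, and let $\Gamma:[t_0,T]\to[0,+\infty)$ be continuous. The following statements are equivalent:
\begin{itemize}
\item[(a)] For all $\Delta,R>0$, all problems and all continuous $\epsilon$, every solution of \eqref{eq:pert} with the initial bounds in \eqref{eq:W} satisfies
\[
\sqrt{G(T)}\le\sqrt{W(T)}+\int_{t_0}^T\Gamma(s)\|\epsilon(s)\|\,ds .
\]
\item[(b)] $\Gamma(s)\ge\Gamma_T(s)$ for all $s\in(t_0,T)$.
\end{itemize}
\end{theorem}

\begin{proof}
For \eqref{eq:pert} we define $D=\ip{\cF z+\epsilon}{v}-\widehat G$. Proposition~\ref{pr:D} remains true, and the first identity in \eqref{eq:id} acquires the term $\delta\ip\epsilon v$. The proof of Theorem~\ref{th:real} applies with $F=\cF z+\epsilon$ when $\epsilon$ is smooth. It produces a solution of \eqref{eq:pert} whose perturbation is $\epsilon$ in the given coordinates and zero in the added ones. Consequently, for a smooth $\R^2$-valued $\epsilon$, Lemma~\ref{le:approx} holds for \eqref{eq:pert} if the term $\delta\ip\epsilon c$ is added to the equation for $Y$ in \eqref{eq:ctrl}.

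(b)$\Rightarrow$(a). Take a solution of \eqref{eq:pert}, and replace $G$ by $G+\nu/q$ with $\nu>0$. This leaves $D$ unchanged and makes $U(\sigma)$ positive. Put $Y=\sqrt{2U(\sigma)}$, $c=v/Y$ and $\kappa_3=\delta D/Y^2\ge0$. Then $\|c\|\le1$ and
\[
\dot Y=\Big(\frac{\kappa_0}2(1-\|c\|^2)-\kappa_1\|c\|^2-\kappa_3\Big)Y+\kappa_2\ip cz+\delta\ip\epsilon c,\qquad\delta\dot z=Yc-z .
\]
Regard $c$ and $\kappa_3$ as given continuous functions. This is then an inhomogeneous linear system on $\R\times\R^{n+m}$. Let $(\tilde Y,\tilde z)$ be any solution of its homogeneous part on $[s,T]$. Its state \eqref{eq:cstate} satisfies $\frac d{dt}U\le\cU_t$ and $\frac d{dt}H=\cH_t$. As in Step 1 of the proof of Theorem~\ref{th:main}, every $(a,d)\in\mathcal A(s,T)$ gives
\begin{equation}\label{eq:hom}
\frac{\tilde Y(T)^2}{2\delta(T)^2}\le\frac{a(s)}{2\delta(s)^2}\tilde Y(s)^2+\frac12\Big(d(s)-\frac{a(s)}{\delta(s)^2}\Big)\|\tilde z(s)\|^2 .
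\end{equation}
By Duhamel's formula,
\[
Y(T)=Y^0(T)+\int_{t_0}^TY_s(T)\ip{\epsilon(s)}{c(s)}\,ds .
\]
Here $Y^0$ is the first component of the homogeneous solution that starts from $(Y(t_0),z(t_0))$. Likewise, $Y_s$ corresponds to the value $(\delta(s),0)$ at time $s$. By \eqref{eq:hom}, $|Y_s(T)|\le\sqrt2\,\delta(T)\Gamma_T(s)$. Applying \eqref{eq:hom} to $Y^0$ as well, we obtain, for every $(a,d)\in\mathcal A(t_0,T)$,
\[
\sqrt{G(T)}\le\frac{Y(T)}{\sqrt2\,\delta(T)}\le\Big(a(t_0)(\Delta+\nu)+\frac{d(t_0)}2R^2\Big)^{1/2}+\int_{t_0}^T\Gamma(s)\|\epsilon(s)\|\,ds .
\]
Let $\nu\to0$ and use Corollary~\ref{co:W}.

(a)$\Rightarrow$(b). Fix $s\in(t_0,T)$. Apply Theorem~\ref{th:main} on $[s,T]$ with $\psi(\sigma)=\sigma_0/\delta(T)^2$, $\ell_t=0$ and
\[
\cK=\{\sigma\in\cC:\ U(\sigma)\le\delta(s)^2/2,\ H(\sigma)\le\nu^2/2\}.
\]
It shows that the supremum of $|Y(T)|/(\sqrt2\,\delta(T))$ over solutions of \eqref{eq:ctrl} with $|Y(s)|\le\delta(s)$ and $\|z(s)\|\le\nu$ is at least $\Gamma_T(s)$. The system \eqref{eq:ctrl} is linear, and its coefficients are bounded independently of $c$. Letting $\nu\to0$, we get
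\begin{equation}\label{eq:imp}
\sup_c\frac{|Y^c(T)|}{\sqrt2\,\delta(T)}\ge\Gamma_T(s),
\end{equation}
where $Y^c$ corresponds to the control $c$ and the value $(\delta(s),0)$ at time $s$.

Fix a control on $[s,T]$ with $c(T)=0$, and extend it by $c=(1,0)$ on $[t_0,s)$. Let $\epsilon=(\phi,0)$, where $\phi\ge0$ is smooth, has integral $1$ and is supported in $(s',s)$, with $t_0<s'<s$. Solve the perturbed control system from $(Y,z)=(0,0)$ at $t_0$. The perturbed version of Lemma~\ref{le:approx} gives solutions of \eqref{eq:pert} with $\sigma(t_0)\to0$ and $G(T)\to Y(T)^2/(2\delta(T)^2)$. By Corollary~\ref{co:W}, $W(T)\to0$ as $\Delta,R\to0$. Hence (a) implies
\[
\frac{|Y(T)|}{\sqrt2\,\delta(T)}\le\int_{t_0}^T\Gamma(t)\phi(t)\,dt .
\]
As $s'\uparrow s$, the right-hand side tends to $\Gamma(s)$. Moreover $(Y(s),z(s))\to(\delta(s),0)$, so $Y(T)\to Y^c(T)$. Together with \eqref{eq:imp}, this gives $\Gamma(s)\ge\Gamma_T(s)$.
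\end{proof}

\begin{remark}
Let $\mu=0$, $t_0>0$, $\gamma(t)=\alpha/t$ with $0<\alpha\le3$, and $\delta(t)=3t/(2\alpha)$. The inequality $\dot a\le a/\delta$ gives $a(s)\ge(s/T)^{2\alpha/3}$, and the weights in the proof of Corollary~\ref{co:pow}(a) attain this bound. So $\Gamma_T(s)=(s/T)^{\alpha/3}/\sqrt2$. The weight $t^{\alpha/3}$ in the perturbation condition of \cite{HHF} is therefore the optimal one for uniform estimates on the class \eqref{eq:L}.
\end{remark}

\section{Conclusion}
We have shown that, for bilinear saddle point problems and arbitrary smooth coefficients, one scalar inequality describes the trajectories of \eqref{eq:dyn} on a finite interval up to arbitrarily small errors. As a result, the energy of He, Hu and Fang gives the exact worst case of the gap, the distance and the velocity, when no bound is imposed on $\|A\|$ or on the Lipschitz constants. Proving such an estimate amounts to solving a $2\times2$ differential matrix inequality. Disproving it amounts to finding a control for a linear system in $\R^3$. Our construction needs a nonlinear $h$ and large Lipschitz constants. The exact worst case for linear $h$, and the exact worst case under prescribed Lipschitz constants, are not determined here.

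\appendix
\section{Some auxiliary results}

The first lemma is the interpolation theorem of \cite{THG} for finite families and of \cite{AM} for arbitrary ones. We include its short proof by conjugation.

\begin{lemma}\label{le:interp}
Let $M>0$, and let $(x_i,p_i,\varphi_i)_{i\in I}$ be a nonempty family in $\R^N\times\R^N\times\R$ such that
\[
\varphi_j-\varphi_i-\ip{p_i}{x_j-x_i}\ge\frac{\|p_j-p_i\|^2}{2M},\qquad\forall i,j\in I .
\]
Then there is a convex function $\varphi:\R^N\to\R$ with $M$-Lipschitz gradient such that $\varphi(x_i)=\varphi_i$ and $\nabla\varphi(x_i)=p_i$ for all $i$.
\end{lemma}

\begin{proof}
Put $\Psi(p)=\sup_i\{\ip p{x_i}-\varphi_i+\|p-p_i\|^2/(2M)\}$. This function is lower semicontinuous and $1/M$-strongly convex. The hypothesis gives $\Psi(p_j)=\ip{p_j}{x_j}-\varphi_j$. Hence $\Psi(p)\ge\Psi(p_j)+\ip{p-p_j}{x_j}$ for all $p$, that is, $x_j\in\partial\Psi(p_j)$. The conjugate $\varphi=\Psi^*$ has the required properties.
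\end{proof}

The second lemma is the Lagrange multiplier theorem \cite[Section~8.3, Theorem~1]{Lu}, combined with the Riesz representation theorem. The final identity holds because an affine function with a finite infimum is constant.

\begin{lemma}\label{le:dual}
Let $E$ be a real vector space, $\Omega$ a compact metric space, $l:E\to\R$ a linear map and $\mathcal G:E\to C(\Omega)$ an affine map. Suppose that $\mathcal G(e_0)<0$ on $\Omega$ for some $e_0\in E$, and that $V=\inf\{l(e):\mathcal G(e)\le0\}$ is finite. Then there is a finite nonnegative Borel measure $\pi$ on $\Omega$ such that
\[
l(e)+\int_\Omega\mathcal G(e)\,d\pi=V,\qquad\forall e\in E .
\]
\end{lemma}

In Theorem~\ref{th:main}, $\Omega$ is the disjoint union of $[t_0,T]\times\cC_1$, $\cC_1$ and $\cK$.

\end{document}
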